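# Beyond Identifiability: Distribution Shift Is NP-Hard Even at Zero Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees under distribution shift usually assume that the source and target have small discrepancy, or that a feature map linking them can be identified from data. Neither condition says whether an efficient learner can use that data. We prove that it cannot in general, even when both conditions hold perfectly. In our problems the discrepancy is zero, source data identify the features, the target marginal is uniform, and each distribution is learnable in polynomial time from its own samples. Yet unless NP = RP, no polynomial-time learner noticeably beats random guessing on the target, whatever kind of classifier it outputs. The proof shows that decoding a linear code is NP-hard, under randomized reductions, within any constant fraction of its minimum distance. To our knowledge this was open even at half the distance. We also study linear feature maps that are identified by unlabeled target data. There, under the exponential time hypothesis, efficient learners need as many target labels, up to a constant factor, as a learner that ignores the unlabeled data.

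## 1 Introduction

In the classical model of learning, a classifier is tested on the distribution it was trained on. The learner may therefore fit its data with any convenient representation, and many efficient algorithms depend on this freedom. Under distribution shift the representation matters, because two classifiers that agree on a source $\mathcal D_s$ need not agree on a target $\mathcal D_t$.

Theory offers two main conditions under which this difficulty can be overcome. The first is that the two distributions have small discrepancy with respect to a hypothesis class [2, 3]. The second was developed by Bhattacharjee, Rittler and Chaudhuri [1]. Their *Statistical IRM Assumption* posits that some map in a known class $\Phi$ sends both distributions to a feature space where they pose the same task. They describe when such a map is identified by source data, when unlabeled target data must be added, and when target labels are required. They suggest that identifiability may be a primary obstacle to transfer.

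Both theories obtain their guarantees by searching a whole class of hypotheses or feature maps. Such searches are often NP-hard, but this alone proves little, since a learner can often avoid them by changing representation [10]. We therefore ask the following question. *If the source and target are each easy to learn, and transfer is statistically easy, is transfer computationally easy?*

We show that it is not. Take $\Phi$ to be the class of coordinate projections, one of the two running examples of [1]. We prove that transfer is NP-hard even when source data identify the features and every hypothesis has exactly the same risk on both distributions (Theorem 2). The learner may output any circuit, and need only be slightly better than chance. Under the exponential time hypothesis, no fixed polynomial running time suffices even for a constant number of features (Theorem 3).

We then turn to the other example of [1], linear maps, in the regime where unlabeled target data are sufficient. In dimension $D$, a learner must spend either $2^{\Omega(D)}$ time or $\Omega(D/\epsilon)$ target labels to reach risk $\epsilon$, and each bound is tight (Theorem 4). Finally, we show that hardness at zero discrepancy survives $D^{\Omega(1)}$ target labels (Theorem 5).

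### 1.1 An Illustrative Example

Let the source be uniform on the strings of $\{0,1\}^5$ with an even number of ones, and let the target be uniform on all strings. In both, the label is $x_1+x_2 \bmod 2$. Let $\Phi$ consist of the projections onto two coordinates.

Any four coordinates are uniform under the source, so no pair of feature maps can detect the shift. Only the projection onto $(x_1,x_2)$ retains the label, so source data identify it.

On the source, however, the label also equals $x_3+x_4+x_5$, and this rule has target risk $1/2$. Gaussian elimination may return either rule. Here one can list both and keep the sparser. In general, the linear rules that fit the source form a coset of a linear code, which can be exponentially large. Finding its sparsest member is a decoding problem.

### 1.2 Hardness Without Discrepancy

Decoding is NP-hard [17], but this does not answer our question. With a uniform target and hypotheses that use $K$ coordinates, the discrepancy vanishes only if the code has minimum distance greater than $2K$. We therefore need hardness when the number of errors is *less than half the minimum distance*. This is bounded-distance decoding, whose complexity was posed as an open problem by Vardy [19]. Dumer, Micciancio and Sudan [20] proved hardness at every fraction of the distance above one half. Our main technical result, Theorem 1, reaches every positive fraction.

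## 2 Related Work

Discrepancy bounds [2, 3] and their refinements [4, 5] relate source and target error. Computational work has largely concerned learners that must abstain or reject when the shift is harmful [6, 7]. Our learners are promised that the shift is harmless. With several training environments, Gu et al. [8] prove that deciding whether an invariant linear model exists is NP-hard. Zhou et al. [9] show that identifiable invariant structure can be hard to recover, assuming hardness of a sparse recovery problem. Our main result concerns prediction by arbitrary classifiers at zero discrepancy, and assumes only NP $\ne$ RP.

Without shift, there are barriers to basing the hardness of unrestricted learning on NP-hardness [11]. The correspondence between sparse parities and codes is standard, and gives hardness when the output is restricted, for example to juntas or decision trees [13, 14]. Blanc et al. [12] derive time–sample tradeoffs from worst-case assumptions for specially built classes. We use their device of enumerating all possible labels. Blum and Balcan [15] asked whether efficient algorithms can realize the label savings promised by unlabeled data. Karnin et al. [16] showed that finding a maximum-margin hyperplane without labels is NP-hard. Theorem 4 gives a tight label bound for a closely related problem.

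In coding theory, the nearest codeword is hard to approximate [18], but that result gives no guarantee on the minimum distance. Austrin and Khot [21], and later Bhattiprolu, Guruswami and Ren [22], encode quadratic equations in tensor codes and use the fact that higher rank forces higher weight. Khot and Saket [23] use higher-degree moments to control low-rank solutions of quadratic equations. Our construction builds on both ideas. We start from a system with a unique solution and prove a rank bound that holds again after each multiplication by a linear form.

## 3 Preliminaries

### 3.1 Learners and Their Resources

All our distributions have finite support and deterministic binary labels. We write $\mu_s,\mu_t$ for the source and target marginals, and $R(h,\mathcal D)$ for the risk of $h$. The **discrepancy** with respect to a class $\mathcal H$ is
$$\sup_{h,h'\in\mathcal H}\big|\mu_s(h\ne h')-\mu_t(h\ne h')\big|.$$

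A **learner** is a randomized algorithm that may draw as many labeled source examples and unlabeled target examples as its running time allows. It also receives $m$ labeled target examples, where $m=0$ unless stated otherwise. It outputs an arbitrary circuit. It **attains risk $\epsilon$** on a family of problems if, on each of them, its output has target risk at most $\epsilon$ with probability at least $2/3$.

### 3.2 Feature Maps

We use the two classes of [1]. The class $\mathrm{Cor}_{D,K}$ consists of the projections $x\mapsto x_J$ with $|J|=K$. The class $\mathrm{Proj}_{D,1}$ consists of the maps $x\mapsto\langle w,x\rangle$ with $w\in[-1,1]^D$. For our distributions, the definitions of [1] take the following form, where $\Lambda>2$ is a fixed constant.

**Definition 1.** A map $\phi$ **source-preserves** if differently labeled source points have different images. Let $\rho^\phi$ be the least distance between such images. Such a map **contracts** if the image of every target point is at distance less than $\rho^\phi/\Lambda$ from the image of some source point. It **Bayes-unifies** if a source point and a target point have the same label whenever their images are at distance less than $\rho^\phi/2$.

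Let $\mathcal S(\Phi)$ and $\mathcal C(\Phi)$ be the sets of source-preserving and contracting maps, and let $\Phi^*$ be the set of maps with all three properties. The Statistical IRM Assumption says that $\Phi^*\neq\emptyset$. The condition of [1] for source data to suffice is $\Phi^*=\mathcal S(\Phi)$. Their condition when unlabeled target data are added is $\Phi^*=\mathcal S(\Phi)\cap\mathcal C(\Phi)$. We prove our upper bounds directly, and do not need their further regularity conditions.

### 3.3 Complexity Assumptions

By ETH we mean the randomized exponential time hypothesis: for some $\delta>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$. We use two known facts, in which the success probability may be any positive constant.

**Fact 1** [25]. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable Boolean formula, then NP = RP.

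**Fact 2** ([26], with the sparsification lemma of [27]). Under ETH there are constants $0<\sigma\le 1\le A$ with the following property. No randomized algorithm running in time $O(2^{\sigma N})$ finds the solution of every uniquely satisfiable 3-CNF with $N$ variables and at most $AN$ clauses.

## 4 Shifts That No Feature Map Can See

We now generalize the example of Section 1.1. We identify $\{0,1\}^D$ with $\mathbb F_2^D$, write $|s|$ for Hamming weight, and write $s\cdot x$ for the inner product modulo 2.

**Definition 2.** Let $W\ge 2K$. A **$(D,K,W)$-coded shift** is given by a linear code $C\subseteq\mathbb F_2^D$ whose nonzero words have weight greater than $W$, and a nonzero vector $s$ with $|s|\le K$. The marginal $\mu_s$ is uniform on the dual code $C^\perp$, and $\mu_t$ is uniform on $\mathbb F_2^D$. Under both distributions, the label of $x$ is $s\cdot x$.

Let $\Phi=\mathrm{Cor}_{D,K}$, and let $\mathcal H_K$ contain every composition of a map in $\Phi$ with an arbitrary classifier on its feature space. Coded shifts satisfy the conditions of both theories exactly.

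**Proposition 1.** *Every coded shift has the following properties.*

1. *The discrepancy with respect to $\mathcal H_K$ is zero.*
2. *Every $h\in\mathcal H_K$ has $R(h,\mathcal D_s)=R(h,\mathcal D_t)$, and some $h\in\mathcal H_K$ has risk zero.*
3. *The Statistical IRM Assumption holds, and $\Phi^*=\mathcal S(\Phi)$.*
4. *Exhaustive search attains target risk zero from $O(K\log D)$ source examples.*
5. *Each of $\mathcal D_s$ and $\mathcal D_t$ can be learned to risk zero in time $O(D^3)$ from $D+2$ of its own labeled examples.*

## 5 Decoding Within the Minimum Distance

The computational content of a coded shift is the following problem.

**Definition 3.** In **$(D,K,W)$-decoding**, we are given a generator matrix of a code $C\subseteq\mathbb F_2^D$ and a word $y$. We are promised that the nonzero words of $C$ have weight greater than $W\ge 2K$, and that $y+C$ contains a nonzero vector $s$ with $|s|\le K$. The task is to find $s$, which is unique.

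**Theorem 1.** *Fix $\gamma\in(0,1/6]$, and let $K=\lfloor\gamma D\rfloor$ and $W=\lfloor(1/2-\gamma)D\rfloor$. If $(D,K,W)$-decoding has a randomized polynomial-time algorithm, then NP = RP.*

In particular, decoding is hard within any constant fraction of the minimum distance.

The proof begins with quadratic equations that have a unique solution $x^*$. We relax evaluation at $x^*$ to any linear functional on degree-$d$ polynomials that respects the equations. We then record the values of the functional on products of $d$ pseudorandom affine forms.

At $x^*$, each factor vanishes about half the time, so only about a $2^{-d}$ fraction of these values are nonzero. For any other nonzero functional, the chance that a factor makes it trivial is exponentially small in the degree that remains. These chances are summable, so a constant fraction of its values are nonzero, however large $d$ is.

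## 6 Efficient Generalization from $\mathcal D_s$

A learner need not find $s$. It only has to predict labels. On a uniform target the two tasks are equivalent, because any circuit correlated with $s\cdot x$ reveals $s$ through the Goldreich–Levin algorithm. This gives our main result.

**Theorem 2.** *Fix $\gamma\in(0,1/6]$, and let $K=\lfloor\gamma D\rfloor$ and $W=\lfloor(1/2-\gamma)D\rfloor$. Some polynomial-time learner attains risk $1/2-1/D$ on all $(D,K,W)$-coded shifts if and only if NP = RP. If instead $W=\lfloor D/2\rfloor$, a polynomial-time learner attains risk zero.*

The theorem gives a sharp threshold for coded shifts. If the source looks uniform on every half of the coordinates, transfer is easy. If it only looks uniform on every 49% of them, transfer is NP-hard.

It also separates two conditions that are often grouped together. If the labels agree and $\mu_t/\mu_s$ is polynomially bounded, then every efficient source learner transfers. A discrepancy bound gives no such guarantee, even when the bound is zero.

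The feature space in Theorem 2 has high dimension, while the nearest-neighbor rules of [1] are intended for small $K$. For constant $K$, classification in feature space is a table lookup, and $O(\log D)$ source examples suffice. Selecting the features remains hard.

**Theorem 3.** *Assume ETH. For every integer $\kappa\ge2$ there is $c>0$ such that the following holds for every sufficiently large constant $K$. No learner running in time $O(D^{K^c})$ attains risk $1/2-1/D$ on all $(D,K,\kappa K)$-coded shifts.*

For comparison, exhaustive search takes time $D^{K+O(1)}$.

## 7 Adding Unlabeled Samples from $\mathcal D_t$

Unlabeled target data cannot help with a coded shift, since the learner can generate them itself. We now consider problems in which they carry all the information that is needed.

Let $\Phi=\mathrm{Proj}_{D,1}$, and write $e_0,\dots,e_{D-1}$ for the standard basis. Let the source be uniform on $e_0$, labeled $+1$, and $-e_0$, labeled $-1$.

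**Definition 4.** A **two-point problem** consists of this source and a target supported on at most $5D$ points, such that $\Phi^*=\mathcal S(\Phi)\cap\mathcal C(\Phi)\neq\emptyset$. The learner is given $\mu_t$ exactly, as a list of points and probabilities written with rationals of at most $D$ bits.

Giving $\mu_t$ exactly is at least as helpful as giving any amount of unlabeled data.

**Theorem 4.** *The following hold for two-point problems.*

1. *Risk zero is attainable in time $2^{O(D)}$ with no target labels.*
2. *Risk $\epsilon$ is attainable in time $\mathrm{poly}(D/\epsilon)$ with $\lceil3D/\epsilon\rceil$ target labels, using neither the source nor $\mu_t$.*
3. *Under ETH there are $c,\epsilon_0>0$ such that, for every rational $\epsilon\in(0,\epsilon_0)$, no learner attains risk $\epsilon$ in time $O(2^{cD})$ with $cD/\epsilon$ target labels.*

Thus the number of target labels needed is zero with unlimited computation, and $\Theta(D/\epsilon)$ with subexponential computation.

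## 8 Adding Labeled Samples from $\mathcal D_t$

We return to coded shifts. One might hope that a handful of target labels would guide the search through $\Phi$. This is not the case.

**Theorem 5.** *Assume ETH, and let $\gamma,K,W$ be as in Theorem 1. There is $c>0$ such that no learner with $D^c$ target labels and running time $O(2^{D^c})$ attains risk $1/2-1/D$ on all $(D,K,W)$-coded shifts. Moreover, Theorem 3 remains true for learners with $K^c\log_2 D$ target labels.*

The proof also covers learners that choose adaptively which target points to have labeled.

## 9 Discussion

Zero discrepancy and identifiability ensure that the data determine the target labels. Our results show that computing those labels is a separate problem, and that it can be hard even when each distribution is easy on its own. An explanation of efficient transfer must therefore assume more than either condition.

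These are worst-case results, and those at zero discrepancy use parity labels. They do not show that the shifts met in practice are hard. Assuming that *random* codes are hard to decode, Lemma 4 would give an average-case version directly. Theorem 1 is what removes the need for such an assumption. We have not determined the best exponents $c$ in Theorems 3 and 5. It also remains open whether an analogue of Theorem 2 holds for real linear features with small discrepancy.

## References

[1] R. Bhattacharjee, N. Rittler, K. Chaudhuri. Beyond discrepancy: a closer look at the theory of distribution shift. arXiv:2405.19156, 2024.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. COLT, 2009.

[4] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.

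[5] K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.

[6] A. T. Kalai, V. Kanade. Efficient learning with arbitrary covariate shift. ALT, 2021.

[7] A. R. Klivans, S. Patel, K. Stavropoulos, A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

[8] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv preprint, 2025.

[9] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

[10] L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.

[11] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.

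[12] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. FOCS, 2025.

[13] A. Bhattacharyya, A. Gadekar, S. Ghoshal, R. Saket. On the hardness of learning sparse parities. ESA, 2016.

[14] C. Koch, C. Strassle, L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. FOCS, 2024.

[15] A. Blum, M.-F. Balcan. Open problems in efficient semi-supervised PAC learning. COLT, 2007.

[16] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, O. Weinstein. Unsupervised SVMs: on the complexity of the furthest hyperplane problem. COLT, 2012.

[17] E. Berlekamp, R. McEliece, H. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Trans. Inf. Theory*, 1978.

[18] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[19] A. Vardy. Algorithmic complexity in coding theory and the minimum distance problem. STOC, 1997.

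[20] I. Dumer, D. Micciancio, M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*, 2003.

[21] P. Austrin, S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory*, 2014.

[22] V. Bhattiprolu, V. Guruswami, X. Ren. PCP-free inapproximability of nearest codeword and minimum distance. arXiv preprint, 2025.

[23] S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. FOCS, 2014.

[24] V. K. Wei. Generalized Hamming weights for linear codes. *IEEE Trans. Inf. Theory*, 1991.

[25] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

[26] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS*, 2008.

[27] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

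[28] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.

[29] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[30] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

---

## A Further Notation

Let $P_b$ be the space of functions $\mathbb F_2^N\to\mathbb F_2$ of degree at most $b$, with $P_{-1}=\{0\}$. The monomials $x_S=\prod_{i\in S}x_i$ with $|S|\le b$ form a basis. Let $P_1^*$ be the dual of the space of affine forms.

Throughout Appendix B, we fix a system of equations $p=0$, with each $p\in P_2$, that has exactly one solution $x^*$.

**Definition 5.** A **pseudo-evaluation of degree $b\ge1$** is a linear map $E:P_b\to\mathbb F_2$ such that $E(pq)=0$ for every equation $p$ and every $q\in P_{b-2}$. It is **spurious** if $E(q)=1$ for some $q\in P_b$ with $q(x^*)=0$.

Evaluation at $x^*$ is a pseudo-evaluation. Every nonzero pseudo-evaluation with $E(1)=0$ is spurious: if $E(f)=1$, take $q=f+f(x^*)$.

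Our reductions sometimes run an algorithm on an input that violates its promise. We always stop such a run at its time bound, and we check every candidate solution.

## B Technical Lemmas

### B.1 Spurious pseudo-evaluations have high rank

Put $r(b)=\max(1,\lfloor b/3\rfloor)$.

**Lemma 1.** *Let $E$ be a spurious pseudo-evaluation of degree $b\ge2$. Then the subspace*
$$U=\{\,\ell\mapsto E(q\ell)\ :\ q\in P_{b-1},\ q(x^*)=0\,\}\subseteq P_1^*$$
*has dimension at least $r(b)$.*

*Proof.* Translate the variables so that $x^*=0$. The functions in $P_b$ that vanish at $0$ are spanned by the nonconstant monomials. Choose a smallest nonempty set $S$ with $E(x_S)=1$, and put $t=|S|\le b$.

We first show that $\dim U\ge t$. If $t=1$, then $q=x_S$ gives a nonzero element of $U$. If $t\ge2$, take $q_i=x_{S\setminus\{i\}}$ for $i\in S$. For $i,j\in S$, minimality of $S$ gives $E(q_ix_j)=1$ exactly when $i=j$. These $t$ elements of $U$ are therefore independent.

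Write $r=r(b)$. We may now assume that $t\le r-1$, so that $r\ge2$ and $b\ge3r$.

A subcube is obtained by fixing the values of some coordinates, and we identify it with its indicator function. Call a subcube $c$ that fixes at most $b$ coordinates *live* if it lies in $\{x_S=1\}$ and $E(c)=1$. If a live $c$ fixes at most $b-1$ coordinates, define a point $z(c)$ by
$$z(c)_i=E(cx_i).$$
If $c$ fixes $x_i=a$, then $cx_i=ac$, so $z(c)_i=a$. Hence $z(c)\in c$, and in particular $z(c)\neq0$.

*Claim: a live subcube $c$ that fixes at most $b-2$ coordinates contains three disjoint live subcubes, each fixing two more coordinates.*

Since $z=z(c)$ is not the solution, some equation has $p(z)=1$. On the other hand, $E(cp)=0$. The functionals $f\mapsto E(cf)$ and $f\mapsto f(z)$ thus agree on $P_1$ and differ on $P_2$. So for some $i\neq j$,
$$E(cx_ix_j)\ne z_iz_j. \tag{1}$$
Neither coordinate is fixed by $c$, as otherwise (1) would be an equality.

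Split $c$ into four subcubes according to the value of $(x_i,x_j)$. Their $E$-values sum to $E(c)=1$, so either one or three of them are live. Suppose only the subcube with $(x_i,x_j)=(a,a')$ were live. Then $z_i=a$, $z_j=a'$ and $E(cx_ix_j)=aa'$, contradicting (1). This proves the claim.

Start from the live subcube $x_S$ and apply the claim to all current subcubes for $r$ rounds. This is allowed because $t+2r\le b-1$. We obtain $3^r$ disjoint live subcubes, each lying in $P_{b-1}$ and vanishing at $0$. Each gives an element of $U$. These elements are distinct, because the points $z(c)$ lie in disjoint subcubes. Therefore $|U|\ge3^r$ and $\dim U\ge r$. ∎

### B.2 From rank to weight

Fix affine forms $\ell_1,\dots,\ell_M\in P_1$. The **support** of a subspace $U\subseteq P_1^*$ is the set of indices $i$ such that $u(\ell_i)=1$ for some $u\in U$. Let $g_1,g_2,\dots$ be positive numbers such that every subspace of dimension at least $r$ has support of size at least $g_r$. These are lower bounds on generalized Hamming weights [24].

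For a pseudo-evaluation $E$ of degree $d$, define the word
$$\omega(E)=\big(E(\ell_{i_1}\cdots\ell_{i_d})\big)_{(i_1,\dots,i_d)\in[M]^d}.$$

**Lemma 2.** *If $E$ is spurious, then $|\omega(E)|\ge\prod_{b=1}^d g_{r(b)}$.*

*Proof.* We use induction on $d$. If $d=1$, then $E$ is a nonzero element of $P_1^*$, and so $|\omega(E)|\ge g_1$.

Let $d\ge2$. For each $i$, the map $E_i(f)=E(\ell_if)$ is a pseudo-evaluation of degree $d-1$. It is spurious exactly when $i$ lies in the support of the subspace $U$ of Lemma 1. There are at least $g_{r(d)}$ such indices. Since $|\omega(E)|=\sum_i|\omega(E_i)|$, the induction hypothesis completes the proof. ∎

**Lemma 3.** *Fix $d$. From the equations and the forms, one can compute a code $C$ of length $M^d$ and a word $y$ with the following properties.*

1. *Every nonzero word of $C$ has weight at least $\prod_{b=1}^d g_{r(b)}$.*
2. *The coset $y+C$ contains a word $s$ of weight $|\{i:\ell_i(x^*)=1\}|^d$.*
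3. *The solution $x^*$ can be computed from $s$.*

*Both computations take time polynomial in $M^d$ and the number of equations.*

*Proof.* Since $g_1>0$, the forms span $P_1$. Hence $\dim P_d\le(N+1)^d\le M^d$. The pseudo-evaluations of degree $d$ are the solutions of an explicit linear system, which can be written down without knowing $x^*$.

Let $C=\{\omega(E):E(1)=0\}$. Let $y=\omega(E')$ for any pseudo-evaluation $E'$ with $E'(1)=1$. Let $E^*$ be evaluation at $x^*$, and let $s=\omega(E^*)$.

Property 1 follows from Lemma 2. Property 2 holds because $(E'+E^*)(1)=0$, and because a product of forms equals 1 at $x^*$ exactly when every factor does.

For property 3, solve the linear system for a pseudo-evaluation $E$ with $E(1)=1$ and $\omega(E)=s$. If $E\ne E^*$, then $E+E^*$ would be spurious and have the zero word, contradicting Lemma 2. So $x^*_i=E(x_i)$. ∎

### B.3 From learning to decoding

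**Lemma 4.** *Suppose that a learner with running time $T$ and $m$ target labels attains risk $1/2-1/D$ on all $(D,K,W)$-coded shifts. Then $(D,K,W)$-decoding can be solved with probability at least $1/2$ in time $2^m\,\mathrm{poly}(T,D)$.*

*Proof.* Given $C$ and $y$, we simulate the coded shift defined by $C$ and the unknown $s$. To draw a source example, take a uniform $x\in C^\perp$ and label it $y\cdot x$. This equals $s\cdot x$, because $y+s\in C$. Target points are uniform strings.

Fix the learner's randomness and sample points, and run it with each of the $2^m$ possible sequences of target labels. One sequence is correct, even if the points to be labeled are chosen adaptively. With probability at least $2/3$, that run outputs a circuit $f$ with
$$\Pr_x[f(x)=s\cdot x]\ge\tfrac12+\tfrac1D,$$
where $x$ is uniform.

The Goldreich–Levin algorithm [29] uses $\mathrm{poly}(D)$ time and queries to $f$. With probability at least $9/10$, it outputs a list containing every vector whose parity has this agreement with $f$. Apply it to the output of each run. Return any listed vector that has weight at most $K$ and lies in $y+C$. The only such vector is $s$. ∎

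## C Proof of Theorem 1

Take a uniquely satisfiable formula and write it as a circuit of NAND gates. Introduce a variable for each wire. Impose $x_c=1+x_ax_b$ for each gate with inputs $a,b$ and output $c$, and require the output wire to equal 1. This gives a quadratic system with a unique solution $x^*$.

Choose a constant $t$ with $(1-2^{-8})^t\le\gamma$. Then choose a constant $d\ge2$ with $t\,2^{1-d}\le\gamma$, and put $\delta=1/(2d)$.

**Choosing the forms.** By [28], we can construct in polynomial time a list $\ell_1,\dots,\ell_M\in P_1$ such that every nonzero $u\in P_1^*$ satisfies
$$\Big|\frac1M\sum_{i}(-1)^{u(\ell_i)}\Big|\le\delta. \tag{2}$$
If $\dim U=r$, the fraction of indices outside the support of $U$ is
$$2^{-r}\sum_{u\in U}\frac1M\sum_i(-1)^{u(\ell_i)}\le2^{-r}+(1-2^{-r})\delta.$$
We may therefore take $g_r=(1-2^{-r})(1-\delta)M$. Let $C,y,s$ be given by Lemma 3.

**Bounding the weights.** The function $r(b)$ takes the value 1 five times and every larger value three times. Also $\prod_{r\ge2}(1-2^{-r})\ge1-\sum_{r\ge2}2^{-r}=1/2$. So every nonzero word of $C$ has relative weight at least
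$$2^{-5}\cdot2^{-3}\cdot(1-\delta)^d\ge2^{-9}.$$
Its relative weight is also at most $(1+\delta)/2\le3/4$. Indeed, once the first $d-1$ factors are fixed, the entry is a linear functional of the last factor, and this functional is either zero or satisfies (2).

Applying (2) to evaluation at $x^*$ shows that $s$ is nonzero and has relative weight at most $((1+\delta)/2)^d\le2^{1-d}$.

**Balancing the code.** For a word $a$, let $a^{\oplus t}$ be the word with entries $a_{j_1}+\dots+a_{j_t}$, indexed by all $t$-tuples of positions. This map is linear. It sends relative weight $\alpha$ to
$$\tfrac12\big(1-(1-2\alpha)^t\big),$$
which is at most $t\alpha$ by a union bound. Apply the map to $C$ and $y$. The new length $D=M^{dt}$ is polynomial in the size of the formula.

For $\alpha\in[2^{-9},3/4]$ we have $|1-2\alpha|^t\le\gamma$. Thus every nonzero word of $C$ is sent to a word of weight at least $(1-\gamma)D/2>W$. In particular, the map is injective on $y+C$. The word $s^{\oplus t}$ is nonzero and has weight at most $\gamma D$.

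We have produced a valid decoding instance. A decoder returns $s^{\oplus t}$. Linear algebra then recovers $s$, and Lemma 3 recovers $x^*$. By Fact 1, NP = RP. ∎

## D Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** If $0<|a|\le W$, then $a\notin C$, so $a\cdot x$ is unbiased under $\mu_s$. By Fourier inversion, any $W$ coordinates are uniform under $\mu_s$. For $h,h'\in\mathcal H_K$, the events $h(x)\neq h'(x)$ and $h(x)\ne s\cdot x$ depend on at most $2K\le W$ coordinates. The labeling rule itself belongs to $\mathcal H_K$. This proves parts 1 and 2.

Let $|J|=K$. If $J$ misses a coordinate in the support of $s$, the source label is uniform given $x_J$, so the projection is not source-preserving. Otherwise the label is the same function of $x_J$ under both distributions, and $x_J$ takes every value under the source. The projection then has all three properties, with $\rho^\phi=1$. This proves part 3.

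There are at most $(D+1)^K$ vectors of weight at most $K$. Each one other than $s$ defines a parity with source risk $1/2$. By a union bound, $\lceil K\log_2(D+1)\rceil+2$ source examples eliminate all of them with probability at least $3/4$. This proves part 4.

Finally, $D+2$ uniform vectors from a subspace of $\mathbb F_2^D$ span it with probability at least $3/4$. Any parity consistent with their labels is then correct on the whole subspace, and Gaussian elimination finds one. This proves part 5. ∎

**Proof of Theorem 2.** If the learner exists, Lemma 4 and Theorem 1 give NP = RP. Conversely, finding a parity of weight at most $K$ that fits a sample is an NP search problem. If NP = RP, it is solvable in randomized polynomial time with error probability at most $1/12$. The proof of part 4 above then gives the learner.

Now let $W=\lfloor D/2\rfloor$, so that nonzero codewords have weight at least $(D+1)/2$. Each coordinate is nonzero in at most half of the codewords. Hence
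$$(|C|-1)(D+1)/2\le|C|D/2,$$
which gives $|C|\le D+1$. Source examples that span $C^\perp$ determine the coset $s+C$. The learner lists this coset and returns its sparsest member. ∎

## E Proof of Theorem 3

Let $\sigma,A$ be as in Fact 2. Put
$$\beta=\frac{\sigma}{32A},\qquad r_0=\Big\lceil\frac{64A}{\sigma}\Big\rceil+1.$$
Choose $d\ge3r_0$ with $\beta^{3r_0}2^{d-3r_0}>2\kappa$, and let $c=1/(2d)$. None of these constants depends on $K$. Let $k=\lfloor K^{1/d}\rfloor$. For large $K$ we have $k^d\le K\le2k^d$.

**A system with a sparse solution.** Take a uniquely satisfiable 3-CNF with $N$ variables and at most $AN$ clauses. By uniqueness, every variable occurs in some clause. Divide the clauses into $k$ groups of size at most $\lceil AN/k\rceil$.

Introduce a variable $z_{j,\alpha}$ for each group $j$ and each assignment $\alpha$ to that group's variables that satisfies the group. The number $M$ of new variables satisfies $\log_2M\le4AN/k$ for large $N$. We may assume that $M>k$, since otherwise the solution is immediate. Over $\mathbb F_2$, impose
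$$\sum_\alpha z_{j,\alpha}=1\ \text{ for each } j,\qquad z_{j,\alpha}z_{j',\alpha'}=0\ \text{ whenever $\alpha$ and $\alpha'$ conflict}. \tag{3}$$
Distinct assignments for the same group conflict. A solution therefore selects exactly one assignment per group, and these are mutually consistent. So (3) has a unique solution $z^*$, and $|z^*|=k$.

**Adding parity checks.** Draw a uniform matrix $H\in\mathbb F_2^{h\times M}$ with $h=\lfloor\sigma N/4\rfloor$. The probability that $\ker H$ contains an $r$-dimensional subspace supported on at most $a$ coordinates is at most
$$M^a\,2^{ar}\,2^{-hr}.$$
To see this, take a union bound over the support and over $r$ independent vectors supported on it.

For $(r,a)=(1,\lfloor\beta k\rfloor)$, the bound is at most $2^{-\sigma N/8+O(1)}$. For $(r,a)=(r_0-1,2k)$, it is at most $2^{-8AN+O(1)}$. Assume from now on that neither kind of subspace exists.

We try all $2^h$ values of $\xi=Hz^*$, and analyze the correct one. The linear equations in (3), together with $Hz=\xi$, define an affine space. Parametrize it by an affine bijection $x\mapsto(\ell_1(x),\dots,\ell_M(x))$. The remaining equations become a quadratic system in $x$ with a unique solution. Exactly $k$ of the forms $\ell_i$ equal 1 at that solution.

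**Bounding the supports.** The span of the forms contains the constant 1, by (3). As the parametrization is injective, the forms then span all affine forms. So the map $u\mapsto v(u)=(u(\ell_i))_i$ is injective on $P_1^*$.

Applying $u$ to the linear equations shows that every group of $v(u)$ has parity $u(1)$, and that $Hv(u)=u(1)\xi$. If $u(1)=1$, then $|v(u)|\ge k$. If $u(1)=0$ and $u\ne0$, then $v(u)$ is a nonzero vector in $\ker H$, so $|v(u)|\ge\beta k$.

A subspace of dimension at least $r_0$ contains an $(r_0-1)$-dimensional subspace on which $u(1)=0$. Its image lies in $\ker H$, so its support has size greater than $2k$. We may therefore take $g_r=\beta k$ for $r<r_0$, and $g_r=2k$ for $r\ge r_0$.

**Finishing the proof.** Lemma 3 gives a decoding instance with $D=M^d$ and $|s|=k^d\le K$. Every nonzero codeword has weight at least
$$(\beta k)^{3r_0}(2k)^{d-3r_0}>2\kappa k^d\ge\kappa K.$$

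Suppose that a learner runs in time $O(D^{K^c})$, and allow it $K^c\log_2D$ target labels. By Lemmas 4 and 3, we recover $z^*$ with probability at least $1/2-o(1)$. Since $K^c\le\sqrt{k+1}$ and $\log_2D\le4AdN/k$, the total time is at most
$$2^{\sigma N/4}\cdot2^{O(AdN/\sqrt k)},$$
where the constant in the exponent is absolute. For large $K$, this is $O(2^{\sigma N})$, contradicting Fact 2. ∎

## F Proof of Theorem 4

Put $\eta=2/\Lambda<1$. The map given by $w$ is source-preserving exactly when $w_0\ne0$, and its margin is then $2|w_0|$. Write $v=w/w_0$. The map contracts exactly when
$$1-\eta<|\langle v,x\rangle|<1+\eta\quad\text{for every target point } x. \tag{4}$$
A contracting map Bayes-unifies exactly when every target point $x$ has label $\operatorname{sign}\langle v,x\rangle$.

### F.1 The upper bounds

For part 1, enumerate the at most $2^{5D}$ sign patterns on the target support. For each, use linear programming to test whether some $v$ with $v_0=1$ has those signs and satisfies (4). Any such $v$ rescales to a member of $\mathcal S(\Phi)\cap\mathcal C(\Phi)=\Phi^*$, so its signs are the labels. Some pattern is feasible, since $\Phi^*\ne\emptyset$.

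For part 2, we use the classical leave-one-out argument [30]. Compute the vector $v$ of least Euclidean norm with $y\langle v,x\rangle\ge1$ on all labeled target examples $(x,y)$. This is a feasible convex quadratic program. By the optimality conditions and Carathéodory's theorem, at most $D$ examples determine its solution. In a sample of size $m+1$, at most $D$ examples can therefore be misclassified when left out. The expected risk from $m$ examples is thus at most $D/(m+1)$, and Markov's inequality gives the claim.

### F.2 The lower bound

**Constructing the target.** Take a formula as in Fact 2 and write it as a NAND circuit. Number the wires $1,\dots,D-1$, with the inputs first, so that $N<D=O(N)$. Let $w^*\in\{\pm1\}^D$ have $w^*_0=1$ and list the wire values at the unique solution, with $+1$ meaning true. Let $V$ contain

- the vector $e_i$ for each wire $i$;
- the vector $e_i+e_j+2e_l-e_0$ for each gate with inputs $i,j$ and output $l$;
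- the vector $2e_o-e_0$, where $o$ is the output wire.

Consider any $w\in\{\pm1\}^D$ with $w_0=1$. Its inner product with a gate vector is $\pm1$ if that gate is computed correctly, and has absolute value at least 3 otherwise. The same holds for the last vector, according to whether $w_o=1$.

Choose rational constants $a_-\in(1-\eta,1)$ and $a_+\in(1,1+\eta)$ with
$$(1-\eta)/a_->0.9,\qquad(1+\eta)/a_+<1.1.$$
Choose a rational $\theta\in(0,1/2)$ with binary entropy at most $\sigma/4$. Put $\epsilon_0=\theta/2$ and $p=2\epsilon/\theta<1$.

The marginal $\mu_t$ puts mass $1-p$ on $e_0$ and mass $p/(2N)$ on each of $e_1,\dots,e_N$. It spreads the remaining mass $p/2$ uniformly over the points $a_\pm u$ with $u\in V$. It has at most $5D$ support points and can be computed from the formula alone. The label of $x$ is $\operatorname{sign}\langle w^*,x\rangle$.

**Checking identifiability.** We have $w^*\in\Phi^*$, because $|\langle w^*,x\rangle|\in\{1,a_-,a_+\}$ on the support.

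Suppose that $v$ satisfies (4) and $v_0=1$. Applying (4) to $a_-u$ and $a_+u$ gives $0.9<|\langle v,u\rangle|<1.1$ for every $u\in V$. In particular, $v$ is within $0.1$ of a sign vector $\bar v$ in each coordinate. Thus $|\langle v-\bar v,u\rangle|<0.4$ and $|\langle\bar v,u\rangle|<1.5$ for every $u\in V$.

It follows that $\bar v$ is a correct accepting computation, so $\bar v=w^*$. The same estimate shows that $v$ and $w^*$ have equal signs on the support. Hence $\Phi^*=\mathcal S(\Phi)\cap\mathcal C(\Phi)$, and we have a two-point problem.

**Simulating the learner.** Draw $m\le cD/\epsilon$ target points. The expected number that differ from $e_0$ is at most $2cD/\theta$. With probability at least $5/6$, there are at most $12cD/\theta$ of them, and otherwise we stop. The label of $e_0$ is known. Run the learner with every labeling of the other points.

With probability at least $2/3-1/6=1/2$, some run outputs a classifier of risk at most $\epsilon$. That classifier errs on at most $2\epsilon N/p=\theta N$ of the points $e_1,\dots,e_N$. For each run, test every assignment within Hamming distance $\theta N$ of its predictions on these points. There are at most $2^{\sigma N/4}$ such assignments.

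This finds the solution in time
$$2^{12cD/\theta}\cdot2^{O(cD)}\cdot2^{\sigma N/4}\cdot\mathrm{poly}(N).$$
Since $D=O(N)$, a small enough $c$, independent of $\epsilon$, makes this $O(2^{\sigma N})$. This contradicts Fact 2. ∎

## G Proof of Theorem 5

The statement about Theorem 3 was proved in Appendix E.

For the first statement, apply the reduction of Appendix C to a formula as in Fact 2. For large $N$, it produces a decoding instance with $D\le N^B$, where $B$ is a constant depending on $\gamma$. Take $c=1/(2B)$. By Lemma 4, a learner with $D^c$ target labels and running time $O(2^{D^c})$ would solve the formula in time $2^{O(\sqrt N)}$. This contradicts Fact 2. ∎
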